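# Class Prior Estimation with Crossed Biases: Two Anchors per Bias Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased positive sample determines the class prior if the bias reweights the cells of a partition and every cell is an anchor, meaning that its negatives are irreducible with respect to its positives. When $m$ biases with $K$ levels each act at once, this requires $K^m$ anchors. We ask how many are needed if their locations are unknown. For randomly placed anchors, fixed $K$ and large $m$, there is a sharp threshold at $2m(K-1)$, twice the number of bias parameters. Above it, one linear program recovers the class prior exactly. Below it, no estimator has a smaller worst-case error than the constant guess $1/2$, even with unlimited data. For biases of bounded strength and equally weighted cells, we also determine the best error below the threshold and show that it drops to zero discontinuously.

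## Introduction

In positive-unlabeled learning, the labeled positives are seldom representative. Jain et al. (2020) modeled this by letting the labeling process reweight disjointly supported kernels. They showed that the class prior is identifiable if the negatives are irreducible with respect to every kernel.

Their motivating discussion names several causes of bias, including funding, instrumentation and protein size. Such causes can act together, so that a positive is labeled only after passing several filters. Their theory then applies to the common refinement of the corresponding partitions, but it requires irreducibility in exponentially many cells.

Related results have the same cost. The sufficient condition of Bekker and Davis (2018) concerns every propensity stratum, although they argue that smoothness should allow a relaxation. Those of Garg, Balakrishnan, and Lipton (2022) concern every component. Liu et al. (2024) avoid anchors by modeling the negatives parametrically. We leave the negatives nonparametric and determine how much irreducibility is needed.

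Our estimator is a frontier regression in the style of Aigner and Chu (1968), and it succeeds when the encoded anchors surround the origin. The factor two for that event is classical (Wendel 1962; Cover 1965). Füredi (1986) obtained it for the binary cube, Oymak and Tropp (2018) for matrices with independent symmetric entries, and Wagner and Welzl (2001) showed that no continuous distribution does better. The margin below the threshold is that of Gardner (1988), proved by Shcherbina and Tirozzi (2003) and Stojnic (2013).

These results concern one convex hull and one point, and therefore one estimator. To rule out all estimators, we must find two confusable anchor sets inside an arbitrary family. The closest result we know concerns triangles in the plane (Füredi et al. 2022). Our main step shows that every family of non-negligible probability contains two sets on opposite sides of one hyperplane, each at essentially the full Gardner margin.

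The Background section recalls the case of one bias. The Theoretical Framework proves the threshold and the error formula, and the Estimation Algorithm section treats finite samples. Supporting lemmas are in the Appendix.

## Background

Unlabeled data have density $f=\alpha f_1+(1-\alpha)f_0$, where $\alpha\in(0,1)$ is the class prior. Labeled positives have density $f_1'$. The largest proportion of a density $\phi$ in $f$ is

$$a_f^{\phi}=\operatorname*{ess\,inf}_{\phi(x)>0}\frac{f(x)}{\phi(x)}\tag{1}$$

(Blanchard, Lee, and Scott 2010; Jain et al. 2016). Jain et al. (2020) assume that $f_1$ and $f_1'$ are mixtures of the same disjointly supported kernels $\phi_c$. If $a_{f_0}^{\phi_c}=0$ for all $c$, which they call $\phi$-irreducibility, their Theorem 2 gives $\alpha=\sum_c a_f^{\phi_c}$.

## Theoretical Framework

### Assumptions for Identifiability

Let $m$ observed attributes, each with $K\ge2$ levels, divide the input space into cells $B_c$, $c\in\{1,\dots,K\}^m$. Fix $f_1'=\sum_c r_c\phi_c$, where $r_c>0$ and $\phi_c$ is a density on $B_c$. Our "**crossed bias**" assumption is that the probability of labeling a positive is a product of $m$ unknown positive factors, each depending on one attribute.

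Let $e_1,\dots,e_K\in\mathbb R^{K-1}$ be the vertices of a regular simplex with $\sum_j e_j=0$ and $K^{-1}\sum_j e_je_j^\top=I$. Encode cell $c$ as

$$z_c=(e_{c_1},\dots,e_{c_m})\in\mathbb R^D,\qquad D=m(K-1),$$

so that $\|z_c\|=\sqrt D$. A vector $w\in\mathbb R^D$ has one *block* $w_t$ per attribute. Sums of functions of single attributes are exactly the affine functions of $z_c$. Crossed bias therefore means that

$$\alpha f_1=\sum_c r_c e^{h(z_c)}\phi_c,\qquad h(z)=b+w\cdot z.\tag{2}$$

An *instance* is a pair $(h,f_0)$ with $\alpha=\sum_c r_ce^{h(z_c)}<1$. Cell $c$ is an *anchor* if $a_{f_0}^{\phi_c}=0$. Equations 1 and 2 give $a_f^{\phi_c}=r_ce^{h(z_c)}+(1-\alpha)a_{f_0}^{\phi_c}$. Hence the observable quantity $L_c=\log(a_f^{\phi_c}/r_c)$ satisfies

$$h(z_c)\le L_c,\quad\text{with equality exactly at the anchors.}\tag{3}$$

In particular, $\sum_c a_f^{\phi_c}$ overestimates $\alpha$ unless all $K^m$ cells are anchors.

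An *estimator* is any function of $(f,f_1')$, possibly randomized. This includes all procedures based on samples. For a set of cells $A$, let $\operatorname{conv}(A)$ be the convex hull of $\{z_c:c\in A\}$.

### Identifiability

Consider the linear program

$$\text{maximize }\tilde h(0)\text{ over affine }\tilde h\text{ with }\tilde h(z_c)\le L_c\text{ for all }c.\tag{4}$$

**Theorem 1.** *Let $A$ and $A'$ be nonempty sets of cells.*

1. *If the cells of $A$ are anchors and $0$ is interior to $\operatorname{conv}(A)$, then the true $h$ is the unique solution of Equation 4. This determines $(\alpha,f_1,f_0)$.*
2. *Let $h,h'$ be affine, with $h>h'$ on $A$ and $h<h'$ on $A'$. After a common constant is added to them, they belong to two instances with the same $f$ and with anchor sets exactly $A$ and $A'$.*
3. *If $\operatorname{conv}(A)$ and $\operatorname{conv}(A')$ are disjoint, there are two such instances with class priors arbitrarily close to $1$ and $0$.*

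*Proof.*

- **Statement 1:** By Equation 3, $h$ is feasible, and every feasible $\tilde h$ satisfies $\tilde h\le h$ on $\operatorname{conv}(A)$. If $\tilde h(0)\ge h(0)$, the affine function $\tilde h-h$ attains its maximum, zero, at an interior point. It therefore vanishes.
- **Statement 2:** For $\eta>0$, put
$$f=\sum_c\big(1+\eta\,\mathbb 1[c\notin A\cup A']\big)\,r_c\,e^{\max\{h(z_c),h'(z_c)\}}\phi_c,$$
with the common constant chosen so that $\int f=1$. Subtracting the positive part in Equation 2, for either $h$ or $h'$, leaves a nonzero nonnegative function. This defines the negatives. Equality holds in Equation 3 exactly on $A$ for $h$, and exactly on $A'$ for $h'$.
- **Statement 3:** Take an affine $q$ that is positive on $A$ and negative on $A'$. Apply Statement 2 with $h'$ constant and $h=h'+sq$. As $s\to\infty$, normalization forces $\alpha'=e^{h'}\to0$. Also $\alpha+\alpha'\ge1/(1+\eta)$, and $\eta$ is arbitrary. □

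For $m=1$, the condition in Statement 1 is $\phi$-irreducibility, and Equation 4 returns the formula of Jain et al. (2020). For $m=2$, Equation 4 is the dual of optimal transport with uniform marginals and cost $L$.

### The Number of Anchors

From now on, $K$ is fixed and $m\to\infty$. Let $\mathbf A$ be the set formed by $N$ independent uniform cells, where $N/D\to\delta\in(0,\infty)$. Let $X$ be the $N\times D$ matrix of their encodings. We write w.h.p. for "with probability tending to one." Define $\kappa=\kappa(\delta)$ by

$$\delta\,\mathbb E(g+\kappa)_+^2=1,\qquad g\sim\mathcal N(0,1).\tag{5}$$

The function $\kappa$ is continuous and strictly decreasing, with $\kappa(2)=0$.

**Theorem 2.** *Fix $\delta<2$, $0<k_0<\kappa$ and $p,\tau>0$. For all large $m$, every family $\mathcal H$ with $\mathbb P(\mathbf A\in\mathcal H)\ge p$ contains sets $A,A'$ for which some unit vector $u$ satisfies*

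$$u\cdot z_c>k_0\ \text{ on }A,\qquad u\cdot z_c<-k_0\ \text{ on }A',\qquad\max_t\|u_t\|\le\tau.$$

For $K=2$, a natural candidate for $A'$ is the reflection of $A$. For $K\ge3$, the reflection of a cell is not a cell. We instead couple two random sets through opposite separating directions, move both into $\mathcal H$, and repair the separation using attributes held in reserve.

*Proof.* Choose $\epsilon\in(0,1)$ and $k$ with $k_0<k<\kappa(\delta/(1-\epsilon))$. Write $X=(X_1,X_2)$, where $X_2$ holds the last $\lceil\epsilon m\rceil$ attributes. Let $\theta$ be the constant in Lemma 4 (Appendix), and then fix a small $\eta>0$.

*Coupling.* Apply Lemma 3 to $X_1$. It gives a set $\mathcal W=-\mathcal W$ that is one orbit under permutations of blocks. Given $X_1$, choose $w$ uniformly among the minimizers of $\|(k\mathbf 1-X_1w)_+\|$ over $\mathcal W$. The attributes are exchangeable, so $w$ is uniform on $\mathcal W$.

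Let $P_w$ be the conditional law of $X_1$ given $w$, and draw $X_1'$ from $P_{-w}$. Since $-w$ is also uniform, $(X_1',-w)$ has the same law as $(X_1,w)$. Append an independent copy $X_2'$ of $X_2$. Then $X'=(X_1',X_2')$ has the law of $X$. With

$$Z_j=\begin{pmatrix}X_j\\-X_j'\end{pmatrix},\qquad j=1,2,$$

Lemma 3 gives $\|(k\mathbf 1-Z_1w)_+\|\le\sqrt2\,\eta\sqrt N$ w.h.p.

*Entering the family.* This step is the blowing-up argument of Ahlswede, Gács, and Körner (1976). Let $\Delta(X)$ be the least number of attributes whose columns must be changed so that the rows encode a member of $\mathcal H$. Changing one of the $m$ independent attributes changes $\Delta$ by at most one. The bounded differences inequality gives

$$p\le\mathbb P(\Delta=0)\le e^{-2(\mathbb E\Delta)^2/m},$$

so $\mathbb E\Delta=O(\sqrt m)$. The same holds for $X'$. Thus, w.h.p., there is a set $J$ of at most $m^{2/3}$ attributes outside which $X$ and $X'$ agree with the encodings of some $A,A'\in\mathcal H$.

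*Repair.* Obtain $\bar w$ from $w$ by setting its blocks in $J$ to zero. These blocks have norm $O(m^{-1/2})$, so $\|w-\bar w\|=o(1)$. Since $\|Z_1\|=O(\sqrt N)$ w.h.p., the deficit $d=(k\mathbf 1-Z_1\bar w)_+$ has norm at most $2\eta\sqrt N$.

By Lemma 4, w.h.p. $d=Z_2v+d'$, where $v$ vanishes on $J$ and $\|v\|,\|d'\|_\infty\le2\eta/\theta$. Consequently,

$$Z_1\bar w+Z_2v\ge(k-2\eta/\theta)\mathbf 1.$$

The vector $(\bar w,v)$ vanishes on $J$, so it separates $A$ from $A'$ with this same margin. Its norm is within $\eta+2\eta/\theta+o(1)$ of one, and its blocks have norm at most $2\eta/\theta+o(1)$. Since $\theta$ does not depend on $\eta$, normalizing it gives $u$ when $\eta$ is small enough. □

**Theorem 3.** *The threshold for recovering the class prior is $N=2m(K-1)$.*

1. *If $\delta>2$, there is $\rho>0$ such that w.h.p. $\operatorname{conv}(\mathbf A)$ contains the ball of radius $\rho$ about $0$. Equation 4 then recovers $(\alpha,f_1,f_0)$ in every instance whose anchors include $\mathbf A$.*
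2. *If $\delta<2$, every sequence of estimators satisfies $\sup\mathbb E|\hat\alpha-\alpha|\ge1/2$ w.h.p. The supremum is over instances with anchor set $\mathbf A$, and the expectation is over the estimator's randomness.*

*Proof.*

- **Statement 1:** Combine Lemma 2 with Statement 1 of Theorem 1.
- **Statement 2:** Let $\mathcal H$ contain the nonempty sets for which the supremum is below $1/2$. Suppose that $\mathbb P(\mathbf A\in\mathcal H)\ge p>0$ along a subsequence. Theorem 2 gives $A,A'\in\mathcal H$ with disjoint hulls. Their two suprema sum to less than one. By the triangle inequality, this sum bounds $|\alpha-\alpha'|$ for any two instances with these anchor sets and the same $f$. This contradicts Statement 3 of Theorem 1. □

If the locations were known, $D+1$ affinely independent anchors would suffice by Equation 3.

### Biases of Bounded Strength

Statement 2 of Theorem 3 allows arbitrarily strong biases. We now let $r_c=K^{-m}$ and require

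$$\|w\|\le\sigma,\qquad\max_t\|w_t\|\le\tau.\tag{6}$$

Here $\|w\|$ is the standard deviation of the log labeling probability among labeled positives, and $\tau$ limits each individual bias. Let $R(\hat\alpha,A)$ be the supremum of $\mathbb E|\log\hat\alpha-\log\alpha|$ over instances that satisfy Equation 6 and have anchor set $A$. Define

$$\Psi(k,\sigma)=\begin{cases}k\sigma,&\sigma\le k,\\(k+\sigma)^2/4,&\sigma\ge k.\end{cases}$$

**Theorem 4.** *Fix $\delta<2$ and $\sigma,\epsilon>0$. For every sufficiently small fixed $\tau>0$,*

1. *some sequence of estimators has $R(\hat\alpha,\mathbf A)\le\Psi(\kappa,\sigma)+\epsilon$ w.h.p.;*
2. *every sequence of estimators has $R(\hat\alpha,\mathbf A)\ge\Psi(\kappa,\sigma)-\epsilon$ w.h.p.*

*Proof.* Taylor expansion gives, uniformly in $m$,

$$\log\alpha=b+\sum_t\log\Big(\frac1K\sum_j e^{w_t\cdot e_j}\Big)=b+\frac{\|w\|^2}2+O(\tau\sigma^2).\tag{7}$$

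We also use the identity

$$2\Psi(k,\sigma)=\max_{0\le s\le\sigma}\Big\{k(\sigma+s)+\frac{\sigma^2-s^2}2\Big\},\tag{8}$$

in which the maximum is attained at $s=\min\{k,\sigma\}$.

- **Statement 1:** Take $k$ slightly above $\kappa$. Call an instance admissible if it produces the observed $f$, satisfies Equation 6, and has a point of norm at most $k$ in the hull of its anchors. Let $\log\hat\alpha$ be the midpoint of the range of $\log\alpha$ over admissible instances, or $0$ if there are none. By Lemma 2, w.h.p. $\mathbf A$ meets the hull condition, and the true instance is then admissible.

  Consider two admissible instances. By Equation 3, $h\le h'$ on the hull of the anchors of $h'$. Evaluating at a point of norm at most $k$ gives $b-b'\le k(\|w\|+\|w'\|)$. By Equations 7 and 8, the range has length at most $2\Psi(k,\sigma)+O(\tau\sigma^2)$.

- **Statement 2:** Suppose that $R(\hat\alpha,\mathbf A)<\Psi(\kappa,\sigma)-\epsilon$ with probability at least $p>0$ along a subsequence. Take $k$ slightly below $\kappa$. Apply Theorem 2 to the family of these sets, with margin $k$ and block bound $\tau/\sigma$, to obtain $A,A',u$. With $s=\min\{k,\sigma\}$, put
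$$w=\sigma u,\qquad w'=-su,\qquad b-b'=k(\sigma+s).$$
Then $h(z)-h'(z)=(\sigma+s)(k+u\cdot z)$ is positive on $A$ and negative on $A'$. Theorem 1 gives two instances with the same $f$, and both satisfy Equation 6. Hence
$$R(\hat\alpha,A)+R(\hat\alpha,A')\ge\log(\alpha/\alpha')\ge2\Psi(k,\sigma)-O(\tau\sigma^2).$$
This is a contradiction for $k$ close to $\kappa$ and small $\tau$. □

As $\delta$ increases to $2$, the limiting error $\Psi(\kappa,\sigma)$ tends to $\sigma^2/4$, whereas for $\delta>2$ the error is zero. For example, with $\sigma=1$ the best guarantee on $\alpha$ is a factor of about $1.7$ at $\delta=1$, and still about $1.28$ just below the threshold.

## Estimation Algorithm

The algorithm keeps the cellwise subproblems of Jain et al. (2020) and changes how their answers are combined.

**Algorithm 1** Class prior estimation with crossed biases.

```
Require: unlabeled sample M, positive sample C
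Ensure: estimate of the class prior
  for each cell c that contains a labeled positive do
      Lhat[c] <- estimate of L_c
  end for
  // All other cells have Lhat[c] = +infinity.
  hhat <- solution of Equation 4 with Lhat in place of L
  return the average of exp(hhat(z_cell(x))) over x in C
```

The program has $D+1$ variables and at most one constraint per labeled positive.

**Theorem 5.** *Let $A$ be a set of anchors whose hull contains the ball of radius $\rho$ about $0$. Suppose that $\hat L_c\ge L_c-\epsilon$ for all $c$, and $\hat L_c\le L_c+\epsilon$ on $A$. Then the program has a solution, and every solution satisfies*

$$\max_c|\hat h(z_c)-h(z_c)|\le\epsilon':=\epsilon\,(1+2\sqrt D/\rho).$$

*The output is therefore within a factor $e^{\epsilon'}$ of the average of $e^h$ over the positive sample, which is unbiased for $\alpha$.*

*Proof.* The function $h-\epsilon$ is feasible. Every feasible $\hat h(z)=\hat b+\hat w\cdot z$ satisfies $\hat h-h\le\epsilon$ on $\operatorname{conv}(A)$, so $\hat b-b+\rho\|\hat w-w\|\le\epsilon$. The program is thus bounded. At an optimum $\hat b-b\ge-\epsilon$, which gives $|\hat b-b|\le\epsilon$ and $\|\hat w-w\|\le2\epsilon/\rho$. Finally, $\|z_c\|=\sqrt D$. □

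### Estimating the Constraints

The ratio estimator of Blanchard, Lee, and Scott (2010) supplies suitable $\hat L_c$. Let $\mathcal S$ be a class of sets of VC dimension $V$, and let both samples have size $n$. With probability at least $1-p$, both empirical measures $\hat F,\hat F_1'$ are accurate on all sets $S\cap B_c$ to within

$$\zeta=O\Big(\sqrt{\big(V+m\log K+\log(1/p)\big)/n}\Big).$$

On this event,

$$\hat L_c:=\inf_{S\in\mathcal S}\log\frac{\hat F(S\cap B_c)+\zeta}{(\hat F_1'(S\cap B_c)-\zeta)_+}\ge L_c.$$

Suppose that each $c\in A$ has a set $S\cap B_c$ with no negative mass and with mass at least $\gamma\ge4\zeta$ under both $f$ and $f_1'$. Then, on $A$,

$$\hat L_c-L_c\le\log\frac{1+2\zeta/\gamma}{1-2\zeta/\gamma}\le\frac{6\zeta}{\gamma}.$$

Theorem 5 applies with $\epsilon=6\zeta/\gamma$. Cells outside $A$ need not be observed at all.

## Conclusions and Future Work

Under crossed biases, the amount of irreducibility needed is governed by the number of bias parameters. Two randomly placed anchors per parameter are asymptotically necessary and sufficient, and a linear program reaches this limit.

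The lower bounds are worst-case over the negatives and assume uniformly placed anchors. The finite-sample bound is useful only when the anchors have appreciable mass, and we have not evaluated the algorithm empirically. The threshold for growing $K$, and for attributes that must be learned by clustering, remains open.

## Appendix

Let $G$ be an $N\times D$ standard Gaussian matrix, and let $g,g'$ denote independent standard Gaussian vectors. We use two published inequalities.

**Gaussian comparison** (Gordon 1988, in the form of Thrampoulidis, Oymak, and Hassibi 2015). For a standard Gaussian matrix $\Gamma$, compact ranges of $x$ and $y$, and continuous $\psi$,

$$\mathbb P\Big(\min_x\max_y\,[y^\top\Gamma x+\psi(x,y)]<0\Big)\le2\,\mathbb P\Big(\min_x\max_y\,\big[\|x\|\,g\cdot y+\|y\|\,g'\cdot x+\psi(x,y)\big]\le0\Big).$$

**Matrix deviation** (Liaw et al. 2017). Let $B$ have $n$ independent isotropic subgaussian rows, and let $T$ be a set of unit vectors. With probability at least $1-2e^{-s^2}$,

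$$\sup_{y\in T}\big|\|By\|-\sqrt n\big|\le C\Big(\mathbb E\sup_{y\in T}g\cdot y+s\Big),$$

where $C$ depends only on the subgaussian norm. In particular, $\|X\|,\|G\|\le C_0\sqrt N$ w.h.p. for some $C_0=C_0(\delta,K)$.

The first lemma uses the Lindeberg method, as in Chatterjee (2006) and Korada and Montanari (2011). Write $M_{it}\in\mathbb R^{K-1}$ for block $t$ in row $i$ of an $N\times D$ matrix $M$.

**Lemma 1.** *Let $\mathcal V$ be a set of at most $C^m$ vectors with entries in $[-C,C]$. Let $H_M(v)$ be either*

$$\sum_{t=1}^m\Big\|m^{-1/2}\sum_i v_iM_{it}\Big\|^2+H_0(v)\qquad\text{or}\qquad\sum_{i=1}^N\ell\Big(m^{-1/2}\sum_t v_t\cdot M_{it}\Big).$$

*Here $H_0$ is deterministic, and $\ell\ge0$ is a fixed $C^3$ function with bounded second and third derivatives. If $\min_{\mathcal V}H_G\le am$ w.h.p., then for every $\eta>0$, $\min_{\mathcal V}H_X\le(a+\eta)m$ w.h.p.*

*Proof.* In both cases the random part is a sum of terms $\ell_j=\ell(s_j)$, where $\ell=\|\cdot\|^2$ in the first case. Each block enters exactly one $s_j$, linearly and with coefficients $O(m^{-1/2})$. Since $\ell\ge0$ has bounded second derivatives, $\|\nabla\ell\|^2=O(\ell)$ and $\ell(s)=O(1+\|s\|^2)$.

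Put $F=-\beta^{-1}\log\sum_v e^{-\beta H(v)}$, with $\beta$ fixed so large that $0\le\min H-F\le\eta m/2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $a$ and to $1$ above $a+\eta/2$. It suffices to show that $\mathbb E\chi(F/m)$ changes by $o(1)$ when the blocks of $G$ are replaced, one at a time, by those of $X$.

Consider a block $\xi$ that enters $s_j$, and expand $\chi(F/m)$ about $\xi=0$. The terms of order at most two have the same expectation under both block distributions. Let $\langle\cdot\rangle$ denote the average over $v$ with weights proportional to $e^{-\beta H}$. Along the segment from $0$ to $\xi$, the third derivative is

$$O\big(m^{-5/2}\|\xi\|^3(1+\langle\ell_j^{3/2}\rangle)\big).$$

Let $\langle\cdot\rangle_j$ be the same average with $\ell_j$ omitted from $H$. An increasing and a decreasing function of $\ell_j$ are negatively correlated, so

$$\langle\ell_j^{3/2}\rangle=\frac{\langle\ell_j^{3/2}e^{-\beta\ell_j}\rangle_j}{\langle e^{-\beta\ell_j}\rangle_j}\le\langle\ell_j^{3/2}\rangle_j=O\big(1+\|\xi\|^3+\langle\|s_j^0\|^3\rangle_j\big),$$

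where $s_j^0$ is $s_j$ at $\xi=0$. The weights of $\langle\cdot\rangle_j$, the function $s_j^0$ and the block $\xi$ are independent. Moreover, $\mathbb E\|s_j^0(v)\|^3=O(1)$ uniformly in $v$. Each replacement therefore costs $O(m^{-5/2})$, and there are $O(m^2)$ replacements. □

**Lemma 2.** *If $\delta<2$ and $k>\kappa$, then w.h.p. $\operatorname{conv}(\mathbf A)$ contains a point of norm at most $k$. If $\delta>2$, then w.h.p. it contains a ball about $0$ of radius $\rho=\rho(\delta,K)>0$.*

*Proof.* For any $\delta$, fix $k\ge0$ with $k>\kappa$, so that $\nu:=\mathbb E(g_1+k)_+^2>1/\delta$. We claim that there is $\Lambda$ such that, for every $\eta>0$, w.h.p.

$$\|X^\top y\|\le k\sum_i y_i+\eta N\quad\text{for some }y\in[1,\Lambda^2]^N.\tag{9}$$

Apply Gaussian comparison to

$$\min_{\|w\|=1}\ \max_{y\in[1,\Lambda^2]^N}\ y\cdot(k\mathbf 1-Gw).$$

The auxiliary value is at least $y\cdot(g+k\mathbf 1)-\|y\|\|g'\|$, where $y_i$ is $\Lambda(g_i+k)$ clipped to $[1,\Lambda^2]$. Divided by $\Lambda N$, this converges in probability to a number that tends to $\nu-\sqrt{\nu/\delta}>0$ as $\Lambda\to\infty$. Fix $\Lambda$ for which that number is positive.

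Then w.h.p. every unit $w$ has a $y$ with $y^\top Gw\le k\sum_i y_i$. Since $k\ge0$, the same holds for $\|w\|\le1$. The minimax theorem gives one $y$ with $\|G^\top y\|\le k\sum_i y_i$.

Round this $y$ to a grid of mesh $\eta'$. Then $H_G(y)=\big(\|G^\top y\|^2-k^2(\sum_i y_i)^2\big)/m$ is at most $O(\eta'm)$. Lemma 1 transfers this bound to $X$, and Equation 9 follows for small $\eta'$.

For the first assertion, use Equation 9 with a slightly smaller $k$ and divide by $\sum_i y_i\ge N$.

For the second, take $k=0$ and $\eta=\theta'/2$, with $\theta'$ from Lemma 5. For a unit $w$, let $s=\max\{0,\max_i(Xw)_i\}$. Then

$$(\theta'-s)N\le\sum_i\big(s-(Xw)_i\big)\le\sum_i y_i\big(s-(Xw)_i\big)\le(\Lambda^2s+\theta'/2)N.$$

Thus the support function of the hull is at least $\rho=\theta'/(2\Lambda^2+2)$ in every direction. □

**Lemma 3.** *Let $0<k<\kappa$ and $\eta>0$. For large $m$, there is a deterministic orbit $\mathcal W=-\mathcal W\subset\mathbb R^D$ under permutations of blocks such that*

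1. *its vectors have norm within $\eta$ of one and blocks of norm $O(m^{-1/2})$;*
2. *w.h.p. $\min_{w\in\mathcal W}\|(k\mathbf 1-Xw)_+\|\le\eta\sqrt N$.*

*Proof.* Apply Gaussian comparison to

$$\min_{y\ge0,\,\|y\|=1}\ \max_{\|w\|=1}\ y\cdot(Gw-k\mathbf 1).$$

With $g\in\mathbb R^N$ and $g'\in\mathbb R^D$, the auxiliary value is at least $\|g'\|-\|(k\mathbf 1-g)_+\|$. This is positive w.h.p. by Equation 5. Hence w.h.p. the hull of the rows of $G$ is at distance at least $k$ from $0$. On this rotation-invariant event, the unit vector $w_G$ toward the nearest point is uniform on the sphere and satisfies $Gw_G\ge k\mathbf 1$.

Let $\xi$ be standard Gaussian in $\mathbb R^{K-1}$. For a small $\eta'>0$, choose an odd map $Q$ with finitely many values and $\mathbb E\|\xi-Q(\xi)\|^2\le\eta'^2/4$. Let $\mathcal W$ consist of the vectors that have exactly $\lfloor m\,\mathbb P(Q(\xi)=q)\rfloor$ blocks equal to $q/\sqrt D$ for each nonzero value $q$, and all other blocks zero. This is one orbit. It is closed under negation and has size $e^{O(m)}$.

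A uniform unit vector is a normalized Gaussian vector. By the law of large numbers, $w_G$ is w.h.p. within $\eta'$ of some $w\in\mathcal W$. This gives Statement 1.

Put $\ell(s)=(k-s)_+^4/\big(1+(k-s)_+^2\big)$. It meets the conditions of Lemma 1, and

$$\ell(s)\le(k-s)_+^2\le\eta'+(1+1/\eta')\ell(s).$$

For the above $w$, we have $\sum_i\ell((Gw)_i)\le\|G(w-w_G)\|^2\le C_0^2\eta'^2N$. Apply Lemma 1 with $\mathcal V=\sqrt m\,\mathcal W$. Then w.h.p. some $w\in\mathcal W$ has $\sum_i\ell((Xw)_i)\le2C_0^2\eta'^2N$, and so $\|(k\mathbf 1-Xw)_+\|^2=O(\eta'N)$. Taking $\eta'$ small proves Statement 2. □

The next lemma is a decomposition of the type introduced by Kashin (1977), made uniform over deleted attributes.

**Lemma 4.** *Let $Z_2$ be as in the proof of Theorem 2. There is $\theta=\theta(\delta,\epsilon,K)>0$ for which the following holds w.h.p. For every set $J$ of at most $m^{2/3}$ attributes, every $d\in\mathbb R^{2N}$ can be written as $Z_2v+d'$, where $v$ vanishes on $J$ and*

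$$\|v\|,\ \|d'\|_\infty\le\frac{\|d\|}{\theta\sqrt N}.$$

*Proof.* Fix $J$. Keep the first column of each reserved attribute outside $J$, and let $B$ be the transpose of the resulting matrix. It has at least $\epsilon m/2$ rows, and its entries are independent, centered, bounded and of variance one.

Let $T=\{y:\|y\|=1,\ \|y\|_1\le\theta\sqrt N\}$. For $y\in T$,

$$g\cdot y\le\sqrt{\theta N}+\big\|(|g|-\theta^{-1/2}\mathbf 1)_+\big\|.$$

The expectation of the right side, divided by $\sqrt N$, tends to zero with $\theta$, uniformly in $N$. Apply matrix deviation with $s=\sqrt{\theta N}$. For small $\theta$, it gives $\|By\|\ge\theta\sqrt N$ on $T$, except with probability $2e^{-\theta N}$.

There are $e^{o(m)}$ sets $J$. Hence w.h.p., for all of them and all $y$,

$$\|By\|+\|y\|_1\ge\theta\sqrt N\,\|y\|.$$

The left side is the support function of $\{B^\top v+d':\|v\|\le1,\ \|d'\|_\infty\le1\}$. This set therefore contains the ball of radius $\theta\sqrt N$. □

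The last lemma follows the two-case net argument of Litvak et al. (2005).

**Lemma 5.** *If $\delta>2$, there is $\theta'>0$ such that w.h.p. $\|Xw\|_1\ge\theta'N$ for all unit $w$.*

*Proof.* On the event $\|X\|\le C_0\sqrt N$, the map $w\mapsto\|Xw\|_1/N$ is $C_0$-Lipschitz. For a fixed unit $w$, the variable $S=(Xw)_1$ has $\mathbb ES^2=1$ and $\mathbb ES^4\le K+2$. Hence $\mathbb E|S|\ge\mu:=(K+2)^{-1/2}$. The lower-tail inequality for sums of nonnegative variables gives

$$\mathbb P(\|Xw\|_1\le\mu N/2)\le e^{-\mu^2N/8}.$$

Put $s=\mu/(16C_0)$. Consider first the unit vectors within distance $s$ of a vector with at most $\sqrt m$ nonzero blocks. They have a $4s$-net of size $e^{o(m)}$. By a union bound, w.h.p. they all satisfy $\|Xw\|_1\ge\mu N/4$.

For any other unit vector, deleting the $\lfloor\sqrt m\rfloor$ largest blocks leaves norm at least $s$ and blocks of norm at most $m^{-1/4}$. Condition on the deleted attributes. The Berry–Esseen theorem gives $\mathbb P(|S|\le a)\le a/s$ for each fixed $a>0$ and all large $m$.

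Take an $\eta$-net of these vectors, of size at most $(3/\eta)^D\le(3/\eta)^{N/2}$. If one of the vectors has $\|Xw\|_1\le\eta N$, then at some net point at least $3N/4$ coordinates of $Xw$ have absolute value at most $a=4(1+C_0)\eta$. This has probability at most

$$(3/\eta)^{N/2}\,2^N(a/s)^{3N/4},$$

which tends to zero for a small fixed $\eta$. Take $\theta'=\min\{\eta,\mu/4\}$. □
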